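# A FITTED MARGINAL IS AS TRANSCENDENTAL AS ITS MINIMAL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed (conditional Gaussian) graphical model, the fitted marginal of a set $A$ can be computed on the minimal set $B\supseteq A$ onto which the model is collapsible. We prove a converse: the entire fit on $B$ is algebraic over the data, the fitted moments of $A$, and their derivatives with respect to the data. We find the transcendence degree of this field. The fitted marginal is algebraic exactly when the star graph of $B$ has no chordless cycle through the star. Otherwise it cannot be obtained by solving any finite sequence of algebraic and linear differential equations. The proof rests on a graphical criterion for omitted interactions to leave a fitted marginal of a contingency table unbiased to first order.

## 1. Introduction and preliminaries

Collapsibility allows a question about a few variables to be answered in a smaller model. It was characterized for contingency tables by Asmussen and Edwards [3], and for models with both discrete and continuous variables by Frydenberg [6]. Extending work of Madigan and Mosurski [13], Wang, Guo and He [19] showed that every set $A$ of variables lies in a unique minimal set $B$ onto which the model is collapsible. They treat mixed models through the star graph, which has an extra vertex joined to all discrete vertices (see also Leimer [12]). A recent algorithm for finding $B$ is given by Heng et al. [9].

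Thus fitting the model on $B$ is enough for inference on $A$. We ask whether it is also unavoidable. Minimality only excludes smaller subgraphs. It leaves open the possibility that the fitted marginal of $A$, which may be a single number, is a much simpler function of the data than the fit on $B$.

The earlier work that we know of on the nature of these functions concerns whole models. In multinomial and Gaussian graphical models the maximum likelihood estimate is algebraic, and it is rational exactly for decomposable graphs (Geiger, Meek and Sturmfels [8]; Sturmfels and Uhler [16]; Améndola et al. [1]). Decomposable mixed models have explicit estimates (Frydenberg and Lauritzen [7]). Améndola, Drton and Sturmfels [2] showed that estimates for Gaussian mixtures, where the discrete variable is unobserved, are transcendental.

We measure complexity by transcendence degree. Section 2 computes it for the fit on $B$, using the classical independence of exponentials. Our main results, stated in Section 3, show that none of this complexity is lost in passing from $B$ to $A$. Section 4 gives examples, and Sections 5 and 6 contain the proofs.

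We first fix notation. Let $G=(V,E)$ be a finite undirected graph with $V=\Delta\cup\Gamma$, where $\Delta$ holds the discrete and $\Gamma$ the continuous vertices. We write $G(B)$ for an induced subgraph and $\partial C$ for the set of vertices outside $C$ with a neighbor in $C$. A *continuous component* is a connected component of $G(\Gamma)$; its boundary lies in $\Delta$. The empty set is complete, and chordless cycles have length at least four. The star graph $G^\star$ is $G$ with a vertex $\star$ joined to all of $\Delta$.

Each $\delta\in\Delta$ has finitely many levels, $r_\delta\ge2$ in number. For $D\subseteq\Delta$, let $I_D$ be the set of cells of the $D$-table, let $I=I_\Delta$, and let $\mathcal V_D$ be the space of real functions of $i\in I$ that depend only on $i_D$. Put
$$\mathcal G=\sum_{D\subseteq\Delta\text{ complete}}\mathcal V_D .$$
Fix a cell $o$. For $c\in I$, let $D(c)=\{\delta:c_\delta\ne o_\delta\}$, and let $\chi_c$ be the indicator of $i_{D(c)}=c_{D(c)}$. The $\chi_c$ with $D(c)\subseteq D$ form a basis of $\mathcal V_D$. The coefficient $\lambda_c(u)$ of $\chi_c$ in $u$ is an iterated difference of $u$ in the variables of $D(c)$.

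A *rectangle* in $x,x'\in\Delta$ consists of four cells that agree off $x,x'$ and take two levels at each of them. We write $\square u$ for the alternating sum of $u$ over it, and say that $u$ *couples* $x,x'$ if some such $\square u$ is nonzero. By the description of $\lambda_c$, a function lies in $\mathcal G$ if and only if it couples no nonadjacent pair.

Let $T$ be the space of functions
$$\theta(i,y)=g(i)+h(i)^{\top}y-\tfrac12y^{\top}K(i)y,\qquad i\in I,\ y\in\mathbb R^\Gamma,$$
with $g\in\mathcal G$ and $K(i)$ symmetric, where $h_\gamma$ lies in the sum of the $\mathcal V_D$ with $D\cup\{\gamma\}$ complete, and $K_{\gamma\gamma'}$ in the sum of those with $D\cup\{\gamma,\gamma'\}$ complete. Let $\Theta\subseteq T$ be the set where all $K(i)$ are positive definite. The measures $e^\theta$, $\theta\in\Theta$, are the positive multiples of the distributions in the mixed graphical model of Lauritzen and Wermuth [11]. The covariances may depend on the cell; we do not consider the homogeneous submodel. Given $i$, the vector $y$ has covariance $\Sigma=K^{-1}$ and mean $\mu=\Sigma h$. The cell masses $p(i)$ satisfy
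$$\log p=g+q-\tfrac12\log\det K+\tfrac{|\Gamma|}{2}\log2\pi,\qquad q=\tfrac12h^{\top}K^{-1}h.\tag{1.1}$$

For $\varphi(i,y)$ polynomial in $y$, put $m_\varphi=\sum_i\int\varphi e^\theta dy$. Choose a basis $s_1,\dots,s_n$ of $T$ and let $t_j=m_{s_j}$. The map $\theta\mapsto t$ is a gradient with positive definite Jacobian $M=(m_{s_js_l})$, so it is an analytic diffeomorphism onto a connected open set $\mathcal T$. If the sample totals of the $s_j$ form a point $t\in\mathcal T$, then $e^{\theta(t)}$ is the maximum likelihood estimate multiplied by the sample size.

We identify $\Theta$ with $\mathcal T$ and call $t$ the *data*. If $\varphi$ depends only on the variables in $A$, we call $m_\varphi(t)$ a *fitted moment on $A$*. Let $k=\mathbb R(t)$ and $D_j=\partial/\partial t_j$. A field of quotients of analytic functions is *differential* if it is closed under all $D_j$. We denote by $F_A$ the differential field generated over $k$ by the fitted moments on $A$.

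**Proposition 1.1** ([6], [19]). *The model is collapsible onto $B$ if and only if each connected component $C$ of $G(V\setminus B)$ has a complete boundary and satisfies $C\subseteq\Gamma$ or $\partial C\subseteq\Delta$. In that case the fitted marginal on $B$ is the fit of the model for $G(B)$. Every $A\subseteq V$ lies in a smallest such $B$, its minimal set, and $B$ is also the minimal set of $A$ in $G(B)$.*

Suppose that the model is collapsible onto $B\supseteq A$, and choose the basis of $T$ to extend a basis for $G(B)$. Then $F_A$ arises from the corresponding field for $G(B)$ by adjoining the remaining $t_j$, which are algebraically independent over it. Transcendence degrees over the data may therefore be computed in $G(B)$.

## 2. The estimate on a collapsible set

For $B\subseteq V$, define
$$\tau(B)=\sum_D\ \prod_{\delta\in D}(r_\delta-1),$$
where $D$ runs over the sets that are not complete and lie in the boundary, in $G(B)$, of some continuous component of $G(B)$. Put
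$$\mathcal Q=\mathcal G+\sum_C\mathcal V_{\partial C},$$
summing over the continuous components of $G$. Counting the $\chi_c$ gives $\tau(V)=\dim\mathcal Q-\dim\mathcal G$.

The following lemma is classical; Ax [4] proves much more.

**Lemma 2.1.** *If $f_1,\dots,f_m$ are rational functions, no two of which differ by a constant, then the $e^{f_j}$ are linearly independent over the rational functions.*

*Proof.* Write a shortest relation as $1+\sum_{j\ge2}a_je^{f_j-f_1}=0$. Its partial derivatives are shorter relations, so every term is constant and $e^{f_2-f_1}$ is rational. But on a general complex line $f_2-f_1$ has a pole, possibly at infinity, and its exponential has an essential singularity there. □

**Lemma 2.2.** *The functions $q$, $\log\det K$ and $\log p$ lie in $\mathcal Q$. As $\theta$ ranges over $\Theta$, the functions $g+q$ span $\mathcal Q$.*

*Proof.* The matrix $K$ is block diagonal along the continuous components, and the parts of $h$ and $K$ belonging to $C$ depend only on $i_{\partial C}$. This gives the first claim.

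Fix $C$ and $c\in I_{\partial C}$, and choose a neighbor $\gamma(\delta)\in C$ of each $\delta\in\partial C$. Let $h$ equal $\sqrt\eta$ on $C$ and zero elsewhere. Take the block of $K$ on $C$ to be
$$\Lambda_C+\eta\,\mathrm{Id}+\sum_{\delta\in\partial C}1[i_\delta\ne c_\delta]\,\mathbf e_{\gamma(\delta)}\mathbf e_{\gamma(\delta)}^{\top},$$
where $\Lambda_C$ is the Laplacian of $G(C)$ and the $\mathbf e_\gamma$ are the coordinate vectors. Take the other blocks to be identities. If $i_{\partial C}=c$, then $q(i)=|C|/2$. Otherwise the block stays positive definite as $\eta\to0$, and $q(i)\to0$. So the span contains the indicator of $c$. Taking $h=0$ shows that it also contains $\mathcal G$. □

**Theorem 2.3.** *If the model is collapsible onto $B$, then $F_B$ has transcendence degree $\tau(B)$ over $k$.*

*Proof.* We may assume that $B=V$. The moments generate the field $\mathbb R(h,K,p)$, which contains $k$. This field is differential, since
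$$D_jm_\varphi=\sum_l(M^{-1})_{jl}\,m_{\varphi s_l}.\tag{2.1}$$
Hence it equals $F_V$.

For $\chi_c\in\mathcal Q$, put $\xi_c=\exp\lambda_c(\log p)$. The $\xi_c$ and the $p(i)$ are Laurent monomials in each other, so $F_V=\mathbb R(h,K,\xi)$. By (1.1), $\xi_c^2$ is a nonzero rational function of $K$ times $\exp(2\lambda_c(g+q))$.

Let $\lambda$ be a nonzero integer combination of these $\lambda_c$. Then $\lambda(g+q)$ vanishes at $g=0$, $h=0$, but not identically, by Lemma 2.2. So it is not constant. By Lemma 2.1, the monomials in the $\xi_c^2$ are linearly independent over $\mathbb R(h,K)$.

Thus the $\xi_c$ and the free coordinates of $(h,K)$ are algebraically independent. Their number is $\dim T+\dim\mathcal Q-\dim\mathcal G$, while $k$ has transcendence degree $\dim T$ over $\mathbb R$. □

## 3. Recovering the fit on the minimal set

We can now state the main results.

**Theorem 3.1.** *In any mixed graphical model, let $B$ be the minimal set of $A\subseteq V$. Then $F_B$ is algebraic over $F_A$. In particular, $F_A$ has transcendence degree $\tau(B)$ over $k$.*

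So the fitted moments on $A$ and their derivatives determine, up to finitely many choices, every fitted parameter on $B$. We do not determine the number of choices. For purely discrete or purely Gaussian models $\tau(B)=0$, and the theorem says nothing new.

A transcendental function may still have a convenient formula. To allow for this, fix a point of $\mathcal T$ and consider towers
$$\mathbb C(t)=L_0\subseteq L_1\subseteq\dots\subseteq L_m$$
of fields of meromorphic germs at that point. Each step must be a finite algebraic extension or a Picard–Vessiot extension. The latter adjoins the entries of an invertible matrix $Y$ such that all $(D_jY)Y^{-1}$ have entries in the preceding field. We call a germ *classical* if it lies in such a tower. This allows exponentials, logarithms, primitives, and error, Bessel and hypergeometric functions, nested to any depth.

**Theorem 3.2.** *With $A$ and $B$ as in Theorem 3.1, the following are equivalent.*

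(i) *All fitted moments on $A$ are algebraic functions of the data.*

(ii) *At some point of $\mathcal T$, all fitted moments on $A$ are classical.*

(iii) *No chordless cycle of $G^\star(B\cup\{\star\})$ passes through $\star$.*

(iv) *The model for $G(B)$ is collapsible onto $B\cap\Delta$.*

Nonlinear differential equations do produce the fitted marginal, and $\tau(B)$ is the number of unknowns that they need.

**Corollary 3.3.** *The least $m$ for which there are analytic germs $v_1,\dots,v_m$ such that all $D_jv_l$ and all fitted moments on $A$ are algebraic over $k(v_1,\dots,v_m)$ is $\tau(B)$.*

*Proof.* The germs algebraic over $k(v_1,\dots,v_m)$ form a differential field containing $F_A$, so $m\ge\tau(B)$. A transcendence basis of $F_B$ over $k$ attains the bound. □

The two theorems are proved in Section 6. The idea is that every algebraic identity between fitted moments remains true when an offset from $\mathcal Q$ is added to the model. If $F_A$ were too small, some offset would have no effect on the fitted marginal of $A$. Section 5 shows that part of $B$ could then be collapsed over.

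## 4. Three examples

Consider the path $\delta_1-\gamma-\delta_2$, where $\gamma$ is continuous and $\delta_1,\delta_2$ have levels $\pm1$. Let the sample of $(i_1,i_2,y)$ consist of $\pm(1,1,1)$, three times each, and $\pm(1,1,-1)$, once each. By symmetry the fitted density is proportional to $\exp\{b(i_1+i_2)y-\kappa y^2/2\}$. The fitted correlation of $i_1$ and $i_2$ is $\rho=\tanh(b^2/\kappa)$, and the likelihood equations are
$$\frac b\kappa(1+\rho)=\frac12,\qquad \frac1\kappa+\frac{2b^2}{\kappa^2}(1+\rho)=1 .$$
They give
$$\log\frac{1+\rho}{1-\rho}=\frac1{(1+\rho)(1+2\rho)} .$$
The solution $\rho\approx0.257$ is a transcendental number, by the Hermite–Lindemann theorem. Here $G^\star$ is a four-cycle and $\tau(V)=1$.

Next give $\gamma$ binary neighbors $\delta_1,\dots,\delta_d$, where $d\ge2$ and no two of them are adjacent. The minimal set of $A=\{\delta_1,\delta_2\}$ is $V$, and $\tau(V)=2^d-d-1$. There are only $3d+3$ data coordinates, and the fitted table of $A$ has one free entry. Nevertheless, that entry and its derivatives include $2^d-d-1$ functions that are algebraically independent over the data.

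Finally, take nonadjacent pairs $\{a_j,b_j\}$ of binary variables for $0\le j\le m$. Join each pair completely to the next, and join one continuous vertex to $a_m$ and $b_m$. The minimal set of $A=\{a_0,b_0\}$ is $V$, since it must contain the common neighbors of each of its nonadjacent pairs. So $\tau(B)=1$, and the fitted table of $A$ is not classical, however far away the continuous variable is. Adding the single edge $a_mb_m$ makes it algebraic.

## 5. Omitted interactions in multinomial models

In this section all variables are discrete. We fix $A\subseteq\Delta$ and two graphs $G_0\subseteq H$ on $\Delta$. The space $\mathcal G$ and the words *complete* and *nonadjacent* refer to $G_0$. A *weight* is a product of nonnegative functions on $I$, each depending on one vertex or on the two ends of an edge of $H$. Every weight is a limit of positive weights.

For $p\ge0$ on $I$, let $[\cdot,\cdot]_p$ be the symmetric bilinear form with
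$$[f,f]_p=\min_{g\in\mathcal G}\sum_ip(i)\,(f(i)-g(i))^2 .$$
We use three facts, which hold with any subspace in place of $\mathcal G$.

(a) The form is continuous in $p$. Indeed, $[f,f]_p$ is upper semicontinuous, monotone and homogeneous in $p$. If $p_n\to p$ and $\varepsilon>0$, then eventually $p_n\ge(1-\varepsilon)p$, which gives lower semicontinuity.

(b) If $r$ is the least squares residual of $f$, then $[f,f']_p=\sum prf'$. In particular, $pr$ is continuous in $p$.

(c) If $\mathcal G$, restricted to the support of $p$, is the kernel of a nonzero functional $\ell$, then $[f,f']_p$ is a positive multiple of $\ell(f)\ell(f')$.

**Definition.** A function $u$ is *hidden* if $[u,\varphi]_p=0$ for all weights $p$ and all $\varphi\in\mathcal V_A$. A set $A'$ is *hidden* if all functions in $\mathcal V_{A'}$ are hidden. A set $Z$ *cuts* $A$ from $A'$ if it meets every path of $H$ from $A$ to $A'$, including paths of length zero.

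Permuting the levels of a variable preserves the class of hidden functions.

**Theorem 5.1.** (i) *A set $A'$ is hidden if and only if some complete set cuts $A$ from $A'$.*

(ii) *If some $u\notin\mathcal G$ is hidden, then some complete set $Z$ cuts $A$ from a vertex $x\notin Z$.*

For $H=G_0$ this has a direct statistical meaning. If $p$ is in the model and the true table is $pe^{\varepsilon u}$, then the true and fitted totals of $\varphi$ differ by $\varepsilon[u,\varphi]_p+O(\varepsilon^2)$. So when the minimal set of $A$ is $\Delta$, every omitted interaction biases the fitted marginal of $A$ to first order, at some $p$.

The proof removes one part of the graph at a time. That part is found with a separator close to a vertex, as in Takata [17] and Heng et al. [9].

**Lemma 5.2.** *Let a hidden function $u$ couple nonadjacent vertices $x,x'$, and let $H'$ be $H$ with the edge $xx'$ removed, if present. After possibly interchanging $x$ and $x'$, there are a set $S$ of $H'$-neighbors of $x$ and distinct components $W\ni x$, $U\ni x'$ of $H'-S$ such that $S=\partial_{H'}U$ and $W\cap A=\emptyset$.*

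*Proof.* Delete $x$ and its neighbors from $H'$, and let $U$ be the component of $x'$. Put $S=\partial_{H'}U$, and let $W$ be the component of $x$ in $H'-S$. Define $U',S',W'$ with $x$ and $x'$ interchanged. The connected set $W'$ contains $x'$ and avoids $U'\cup S'$, which contains $x$ and its neighbors. Hence $W'\subseteq U$. If the lemma fails, there are therefore vertices $a\in A\cap W$ and $b\in A\cap U$.

Call two cells of $I_W$ *linked* if they differ exactly on an $H'$-connected set containing $a$. Any two cells are joined by a chain of links. Indeed, to change one vertex $v\ne a$, change all vertices on a path from $a$ to $v$, and then change back all of them except $v$. Define links in $I_U$ in the same way, using $b$.

Take a linked pair in $I_W$, a linked pair in $I_U$, and fixed values of the other variables. The indicator of the resulting four cells is a weight. No complete set meets both $W$ and $U$, so on these cells $\mathcal G$ is the kernel of the alternating sum. Some function of $(i_a,i_b)$ has a nonzero alternating sum. By (c), that of $u$ is zero.

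Adding along chains of links gives the same conclusion for arbitrary pairs in $I_W$ and $I_U$. Then $u$ does not couple $x,x'$, a contradiction. □

**Lemma 5.3.** *In the situation of Lemma 5.2, let $R=\Delta\setminus W$ and $S^+=\partial_HW$. Then $S^+$ is hidden for $(G_0(R),H(R),A)$. If a set $A'\ni x$ is hidden for $(G_0,H,A)$, then $S^+\cup(A'\setminus W)$ is hidden for $(G_0(R),H(R),A)$.*

*Proof.* The set $S^+$ is $S$ or $S\cup\{x'\}$, and it consists of $H$-neighbors of $x$. Let $N\subseteq S$ be the set of $G_0$-neighbors of $x$ in $R$. Write $\mathcal G_R$ and $\mathcal G_N$ for the spaces $\mathcal G$ of $G_0(R)$ and $G_0(N)$.

*A first-order identity.* Take any hidden $u$, and cells $z,z'\in I_W$ that differ only at $x$. Put $u_0=u(z,\cdot)$ and $u_1=u(z',\cdot)$. Let $p$ be a positive weight on $I_R$, and let $w$ be a product of nonnegative one-vertex factors on $S^+$. The function equal to $p$ on the slice $z$, to $\varepsilon pw$ on the slice $z'$, and to zero elsewhere is a weight.

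On these two slices, $\mathcal G$ consists of the pairs $(g,g+g')$ with $g\in\mathcal G_R$ and $g'\in\mathcal G_N$. Let $\{\cdot,\cdot\}_w$ be the residual form for $pw$ and $\mathcal G_N$, and let $\Pi$ be the projection onto $\mathcal G_R$ in $L^2(p)$. The quadratic form of $u$ for the new weight is
$$\min_{g\in\mathcal G_R}\Big(\sum p(u_0-g)^2+\varepsilon\{u_1-g,u_1-g\}_w\Big)=[u_0,u_0]_p+\varepsilon\{f,f\}_w+O(\varepsilon^2),$$
where $f=u_1-\Pi u_0$. A function $\varphi\in\mathcal V_A$ is the same on both slices; put $r=\varphi-\Pi\varphi$. Polarizing, and using that $u$ is hidden, we obtain $\{f,r\}_w=0$.

Let $J$ be $S$ or $S^+$, let $w$ depend only on $i_J$, and let a bar denote the conditional mean given $i_J$ under $p$. Since $\mathcal G_N\subseteq\mathcal V_J$,
$$0=\{f,r\}_w=\sum pw\,(f-\bar f)(r-\bar r)+\{\bar f,\bar r\}_w .$$
The last term vanishes if $w$ is the indicator of one cell of $I_J$. Therefore
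$$\operatorname{Cov}_p(f,r\mid i_J)=0,\tag{5.1}$$
and hence $\{\bar f,\bar r\}_w=0$ for all such products $w$.

Call a functional $\ell$ on $\mathcal V_J$ a *test* if it is the difference between two cells that differ only at a vertex of $J\setminus N$, or the alternating sum over a rectangle in two nonadjacent vertices of $N$. The common kernel of the tests is $\mathcal G_N$. Taking $w$ to be the indicator of the cells of a test, we get from (c)
$$\ell(\bar f)\,\ell(\bar r)=0 .$$
Both factors are analytic in the logarithms of the factors of $p$, and $\bar r$ does not depend on $u,z,z'$. So $\ell(\bar r)$ vanishes for all $p$ as soon as $\ell(\bar f)\ne0$ for one choice of $u,z,z',p$. Since $f=(u_1-u_0)+(u_0-\Pi u_0)$, fact (b) allows this $p$ to have zeros, provided that the cells of $\ell$ have positive mass.

*The case $J=S$.* Fix a test $\ell$ and one of its cells $c$. Because a hidden function couples $x,x'$, we can choose $u,z,z'$ and cells $e,e'\in I_R$, differing only at $x'$, with
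$$(u_1-u_0)(e)\ne(u_1-u_0)(e').\tag{5.2}$$
After permuting levels, we may assume that $e_S=c$.

Choose a tree in $H'$ with vertex set $U\cup S$ and root $x'$, in which the vertices of $S$ are leaves. Let $\Omega$ consist of the cells of $I_R$ that agree with $e$ off $U\cup S$ and obey the following rule: if a vertex has its value in $e$, then so do its children. The indicator of $\Omega$ is a weight. The set $\Omega$ contains $e'$, and $e$ is its only cell with $i_{x'}=e_{x'}$. Every cell of $I_S$ extends to a cell of $\Omega$, by making all vertices of $U$ disagree with $e$.

Let $d(i)$ be the number of coordinates in which $i$ differs from $e'$. For $\eta,\beta>0$, take
$$p(i)=1_\Omega(i)\,\eta^{d(i)}\,\beta^{1[i_{x'}=e_{x'}]} .$$
On $\Omega$, the indicator of $e$ agrees with a member of $\mathcal G_R$. So the residual of $u_0$ is zero at $e$, and on the rest of $\Omega$ it does not depend on $\beta$. Consequently $\bar f$ does not depend on $\beta$ at any cell other than $c$.

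The value $\bar f(c)$ is a weighted mean of $f(e)=(u_1-u_0)(e)$, with weight $\eta\beta$, and of the mean of $f$ over the other cells of $\Omega$ with $i_S=c$. As $\eta\to0$, the weight $p$ tends to the indicator of $e'$. By (b), the latter mean tends to $(u_1-u_0)(e')$. So for small $\eta$, (5.2) shows that $\bar f(c)$, and with it $\ell(\bar f)$, varies with $\beta$.

It follows that all tests vanish on $\bar r$, for all positive weights $p$. Thus $\bar r\in\mathcal G_N\subseteq\mathcal G_R$. Since $r$ is orthogonal to $\mathcal G_R$, we get $\sum p\bar r^2=\sum pr\bar r=0$. Hence $\bar r=0$.

*The case $J=S^+=S\cup\{x'\}$.* Let $\ell$ be the difference between two cells that differ only at $x'$. After permuting levels, these cells are $e_J$ and $e'_J$. If $p$ is the indicator of $\{e,e'\}$, the residual of $u_0$ is zero, and $\ell(\bar f)\ne0$ by (5.2). So $\bar r$ does not depend on $i_{x'}$, and it is zero by the previous case.

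In either case $r$ has conditional mean zero given $i_{S^+}$, which is the first claim. For the second, let $\psi\in\mathcal V_{A'\setminus W}$ and take $u=1[i_x=z'_x]\,\psi$. Then $u_0=0$ and $f=\psi$. By (5.1) with $J=S^+$, the function $r$ is orthogonal to $\psi\,\mathcal V_{S^+}$. These products span $\mathcal V_{S^+\cup(A'\setminus W)}$. □

*Proof of Theorem 5.1.* (i) Suppose that a complete set $Z$ cuts $A$ from $A'$. Write $\Delta=\Delta_1\cup\Delta_2$ with $A\subseteq\Delta_1$, $A'\subseteq\Delta_2$, $\Delta_1\cap\Delta_2=Z$, and no edge of $H$ between $\Delta_1\setminus Z$ and $\Delta_2\setminus Z$. Under a positive weight, the two sides are conditionally independent given $i_Z$. The residual of $\varphi\in\mathcal V_A$ from $\mathcal G_{\Delta_1}$ has mean zero given $i_Z$, so it is orthogonal to $\mathcal V_{\Delta_2}$. It is therefore also the residual from $\mathcal G$, and $A'$ is hidden.

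For the converse we use induction on $|\Delta|$. If $A'$ is complete, take $Z=A'$. Otherwise a function in $\mathcal V_{A'}$ couples two nonadjacent vertices of $A'$. By the two lemmas and the induction hypothesis, a complete set $Z\subseteq R$ cuts $A$ from $S^+\cup(A'\setminus W)$ in $H(R)$. Every path of $H$ from $A$ to $A'$ reaches $S^+\cup(A'\setminus W)$ before it enters $W$, so it meets $Z$.

(ii) The function $u$ couples a nonadjacent pair. By the two lemmas and (i), a complete set $Z\subseteq R$ cuts $A$ from $S^+$ in $H(R)$. Then $Z$ cuts $A$ from $x\in W$ in $H$. □

## 6. Proofs of the main theorems

We begin with a lemma of Rosenlicht [14], [15], whose short proof we include, and then proceed in steps.

**Lemma 6.1.** *Let $L\supseteq\mathbb C$ be a differential field of germs, and let the germ $v$ be transcendental over $L$. Suppose that $\zeta$ and $\omega=e^\zeta$ are algebraic over $L(v)$. If all $D_jv$ lie in $L$, then $\omega$ is algebraic over $L$. If all $D_jv/v$ lie in $L$, then $\zeta$ is algebraic over $L$.*

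*Proof.* Let $\partial$ be the derivation of $L(v,\zeta,\omega)$ over $L$ with $\partial v=1$ in the first case and $\partial v=v$ in the second. It commutes with the $D_j$, since the commutators vanish on $L$ and on $v$. Hence $\partial\omega/\omega-\partial\zeta$ is a constant $\kappa$. In this function field of one variable over $L$, the differential $d\omega/\omega-d\zeta$ thus equals $\kappa\,dv$ or $\kappa\,dv/v$, respectively. Exact differentials have no simple poles, and logarithmic differentials have only simple poles. So $\omega$ has no zeros or poles in the first case, and $\zeta$ has no poles in the second. □

In Steps 1–5 we replace $G$ by $G(B)$, as Section 1 allows. Thus the minimal set of $A$ is $V$. We write $\tau=\tau(V)$, and let $\lambda_1,\dots,\lambda_\tau$ be the functionals $\lambda_c$ with $\chi_c\in\mathcal Q\setminus\mathcal G$.

**Step 1: Adding offsets.** Define $\Theta^+$ like $\Theta$, but with $g\in\mathcal Q$. By (1.1) and Lemma 2.2, its points correspond to the triples $(h,K,p)$ with $(h,K)$ as before and $\log p\in\mathcal Q$ arbitrary. So $(h,K,\xi)$ are coordinates on $\Theta^+$. The proof of Theorem 2.3 shows that they remain algebraically independent on $\Theta$. We may therefore identify $F_V$ with the field of rational functions of these coordinates on $\Theta^+$.

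Put $\alpha_l=\lambda_l(g)$. Since $M$ is invertible, $(t,\alpha)$ are local coordinates on $\Theta^+$; this is the mixed parametrization of Barndorff-Nielsen [5]. The model $\Theta$ is given by $\alpha=0$. The coordinate fields $\partial/\partial t_j$ satisfy (2.1), so they act on $F_V$ as the $D_j$.

Let $\Pi$ now denote the projection onto $T$ in $L^2(e^\theta)$. For $u\in\mathcal Q$, let $\partial_u$ be differentiation on $\Theta^+$ in the direction $u-\Pi u$. Then
$$\partial_um_\varphi=\langle u-\Pi u,\varphi\rangle=m_{u\varphi}-\sum_{j,l}m_{us_j}(M^{-1})_{jl}\,m_{s_l\varphi}.\tag{6.1}$$
So $\partial_u$ is a derivation of $F_V$, with $\partial_ut=0$ and $\partial_u\alpha_l=\lambda_l(u)$. Thus $\partial_u=\sum_l\lambda_l(u)\,\partial/\partial\alpha_l$, and it commutes with the $D_j$. By Theorem 2.3, the $\tau$ fields $\partial/\partial\alpha_l$ form a basis of the derivations of $F_V$ over $k$.

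**Step 2: A criterion.** *If $F$ is a differential field with $k\subseteq F\subseteq F_V$, and $F_V$ is not algebraic over $F$, then $\partial_uF=0$ for some $u\in\mathcal Q\setminus\mathcal G$.*

The argument is of the kind used by Ax [4]. Some nonzero derivation $\partial=\sum a_l\,\partial/\partial\alpha_l$, with $a_l\in F_V$, vanishes on $F$. Choose one with the fewest nonzero coefficients, and scale it so that one coefficient is $1$. The commutator $[D_j,\partial]=\sum(D_ja_l)\,\partial/\partial\alpha_l$ also vanishes on $F$ and has fewer terms, so it is zero. Hence the $a_l$ are real constants, and $\partial=\partial_u$ for some $u\in\mathcal Q\setminus\mathcal G$.

**Step 3: Passing to discrete variables of interest.** Let $A^\circ$ be the union of $A\cap\Delta$ and the boundaries of the continuous components that meet $A$. *If $\partial_uF_A=0$, then $\partial_up(c)=0$ for the marginal mass $p(c)$ of every $c\in I_{A^\circ}$.*

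This is an infinitesimal form of the identifiability of Gaussian mixtures (Teicher [18]). We may assume that $A\cap\Gamma\neq\emptyset$. The conditional mean and covariance of $y_{A\cap\Gamma}$ depend only on $c=i_{A^\circ}$; call them $\mu_c$ and $\Sigma_c$. Fix a cell of $I_{A\cap\Delta}$, and let $c$ range over its extensions. The Taylor coefficients in $s$ of $\sum_cp(c)\exp(\mu_c^{\top}s+\frac12s^{\top}\Sigma_cs)$ lie in $F_A$. Hence
$$\sum_c\Big(\partial_up(c)+p(c)\,\partial_u\big(\mu_c^{\top}s+\tfrac12s^{\top}\Sigma_cs\big)\Big)\exp\big(\mu_c^{\top}s+\tfrac12s^{\top}\Sigma_cs\big)=0 .$$
Wherever the $\mu_c$ are distinct, Lemma 2.1 shows that each coefficient vanishes. Setting $s=0$ gives $\partial_up(c)=0$.

It remains to see that such points are dense in $\Theta^+$. Two extensions $c\ne c'$ differ at some $\delta\in\partial C$, where $C$ meets $A$. Let $\gamma\in C$ be adjacent to $\delta$. Take $h=1[i_\delta=c_\delta]\,\mathbf e_\gamma$ and $K=\mathrm{Id}+\Lambda$, where $\Lambda$ is the Laplacian of $G(\Gamma)$. The entries of $K^{-1}$ within $C$ are positive, so $\mu_c\ne0=\mu_{c'}$. Thus each $\mu_c-\mu_{c'}$ is a nonzero rational map, as required.

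**Step 4: Proof of Theorem 3.1.** Suppose that $F_V$ is not algebraic over $F_A$. By Steps 2 and 3, some $u\in\mathcal Q\setminus\mathcal G$ satisfies $\partial_um_\varphi=0$ on $\Theta^+$ for all $\varphi\in\mathcal V_{A^\circ}$.

Evaluate this at $h=0$, $K=\mathrm{Id}$. There every member of $T$ has its conditional mean given $i$ in $\mathcal G$, so $\Pi u$ is the projection of $u$ onto $\mathcal G$. By (6.1), $[u,\varphi]_p=0$ whenever $\log p\in\mathcal Q$.

Let $G_0=G(\Delta)$, and obtain $H$ from $G_0$ by completing the boundary of each continuous component. Positive weights for $H$ satisfy $\log p\in\mathcal Q$, so $u$ is hidden for $(G_0,H,A^\circ)$. By Theorem 5.1(ii), a complete set $Z\subseteq\Delta$ cuts $A^\circ$ from some $x\in\Delta\setminus Z$.

Let $W$ be the component of $x$ in $G(V\setminus Z)$. If a path in $W$ led from $x$ to $A$, its discrete vertices would form a path of $H$ from $x$ to $A^\circ$ avoiding $Z$. Hence $W\cap A=\emptyset$. The boundary $\partial W\subseteq Z$ is complete and discrete, so the model is collapsible onto $V\setminus W\supseteq A$. This contradicts minimality. The transcendence degree now follows from Theorem 2.3. □

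**Step 5: Two other generating families.** Put
$$\zeta_l=2\lambda_l(q),\qquad\omega_l=\exp\lambda_l(2\log p+\log\det K),\qquad1\le l\le\tau .$$
These functions lie in $F_V$. By (1.1), $\log\omega_l=\zeta_l+2\alpha_l$, so $\omega_l=e^{\zeta_l}$ on $\mathcal T$. *We claim that $F_V$ is algebraic over the differential field generated over $k$ by the $\omega_l$, and also over that generated by the $\zeta_l$.* By Step 2, it suffices to show that no $\partial_u$ with $u\in\mathcal Q\setminus\mathcal G$ annihilates either family.

At $h=0$ we have $\partial_uq=0$. Thus $\partial_u\log\omega_l=2\lambda_l(u)$ there, which is nonzero for some $l$.

Suppose that all $\partial_u\zeta_l$ vanish, so that $\partial_uq\in\mathcal G$ everywhere. Choose a rectangle in nonadjacent vertices $x,x'$ with $\square u\ne0$, and a corner $c$ of it. Since $u\in\mathcal Q$, these vertices have neighbors $\gamma,\gamma'$ in a common continuous component. Take
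$$K=\mathrm{Id}+\Lambda,\qquad h=1[i_x=c_x]\,\mathbf e_\gamma+1[i_{x'}=c_{x'}]\,\mathbf e_{\gamma'},$$
and any $p$ with $\log p\in\mathcal Q$. Then $\square q=\pm\Sigma_{\gamma\gamma'}\ne0$.

Write $s=\Pi u=\dot g+\dot h^{\top}y-\frac12y^{\top}\dot Ky$. Its conditional mean given $i$ is
$$\bar s=\dot g-\partial_uq-\tfrac12\operatorname{tr}(\dot K\Sigma).$$
This lies in $\mathcal G$, because $\Sigma$ does not depend on $i$. So $s-\bar s$ lies in $T$ and is orthogonal to all functions of $i$. Therefore
$$0=\langle u-s,\,s-\bar s\rangle=-\|s-\bar s\|^2,$$
and $s\in\mathcal G$. Now $u-s$ is orthogonal to $h^{\top}y\in T$, whose conditional mean is $2q$. Thus $[u,q]_p=0$. Letting $p$ tend to the indicator of the rectangle gives $\square u\cdot\square q=0$, a contradiction.

**Step 6: Proof of Theorem 3.2.** We return to the original graph, and regard the functions $\zeta_l,\omega_l$ of $G(B)$ as functions on $\mathcal T$.

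A chordless cycle through $\star$ consists of $\star$ and an induced path with continuous interior between two nonadjacent discrete vertices. So (iii) says that all continuous components of $G(B)$ have complete boundaries. This is equivalent to $\tau(B)=0$, and to (iv) by Proposition 1.1. By Theorem 3.1 it is also equivalent to (i), since derivatives of algebraic functions are algebraic. Clearly (i) implies (ii).

Assume (ii). By Theorem 3.1, $F_B$ is algebraic over the differential field generated over $k$ by finitely many fitted moments on $A$. Concatenating their towers gives one tower with $F_B$ algebraic over $L_m$. We show that if $F_B$ is algebraic over $L_j$, then it is algebraic over $L_{j-1}$. Only Picard–Vessiot steps need an argument.

We use the following facts from differential Galois theory (Kolchin [10], Chapter VI). The Galois group of $L_j/L_{j-1}$ is a complex linear algebraic group, and the fixed field of its identity component is algebraic over $L_{j-1}$. If $L$ is the fixed field of a closed subgroup isomorphic to $\mathbb G_a$ or $\mathbb G_m$, then $L_j=L(v)$ with $v$ transcendental over $L$, and $v$ satisfies the first or the second hypothesis of Lemma 6.1, respectively.

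For each such $L$, Lemma 6.1 shows that all $\omega_l$ or all $\zeta_l$ are algebraic over $L$. The germs algebraic over $L$ form a differential field, so by Step 5 it contains $F_B$. For $f\in F_B$, the coefficients of the minimal polynomial of $f$ over $L_j=L(v)$ are then algebraic over $L$, and hence lie in $L$.

A connected complex linear algebraic group is generated by its subgroups isomorphic to $\mathbb G_a$ or $\mathbb G_m$. So these coefficients are fixed by the identity component, and $f$ is algebraic over $L_{j-1}$.

Descending the tower, we find that $F_B$ is algebraic over $\mathbb C(t)$, and hence over $k$. This gives (i). □
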